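# Limits of Directional Smoothness in Spatial Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zheng (2025) control the shape of a spatial anomaly by requiring axis-parallel lattice lines to meet it in at most $K$ segments. We determine when imposing this condition in more directions lowers the order of the minimax detection error. We consider one anomaly with known mean shift $\Delta$ in independent Gaussian noise of variance $\sigma^2$, on a cubic lattice of $n$ points. Both $K$ and the dimension $d\ge2$ are fixed, and $\tau=\sigma^2/\Delta^2$ lies between a positive constant and $n^{1-\eta}$ for a fixed $\eta>0$. When all $d$ axes are constrained, the error has order $n^{1-1/d}(\tau\log n)^{1/d}$. When the $q\ge d$ shortest lattice directions are constrained, it keeps this order if and only if $q/\log n$ is bounded (for $K\le d$), or $\min\{q/\log n,\tau\}$ is bounded (for $K\ge d+1$). In particular, in the plane at fixed $\tau$, smoothness along *every* lattice line leaves the error at order $\sqrt{n\log n}$ when $K\ge3$, but reduces it to $O(\sqrt n\log^{3/7}n)$ when $K\le2$.

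## 1 Introduction

A marine heatwave or a lesion in a medical image may have holes, ragged edges and many components. Recovering such a region from noisy data requires an assumption on its shape, and a stronger assumption is worth making only if it reduces the error.

Wang and Zheng (2025) propose an assumption that tolerates all these features: certain lines meet the region in at most $K$ segments. They use vertical lines in the plane, and all axis-parallel lines in their general-dimensional model. For a planar lattice of $n$ points at a fixed signal-to-noise ratio (SNR), they state an upper bound of order $\sqrt n\log n$ and a lower bound of order $\sqrt n$ on the number of misclassified points. They also describe a trade-off between the flexibility of the shape and the detection rate.

The axes of a map rarely have physical meaning. A user who accepts the assumption along rows and columns would usually accept it along diagonals too, and perhaps along every line. This suggests a direct way to improve the rate, and raises the question of how much it can achieve.

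Existing theory does not answer this question. Classical set estimation assumes smooth or convex boundaries (Korostelev and Tsybakov, 1993). Other work bounds the size of the boundary (Willett and Nowak, 2007; Yu et al., 2022) or treats rectangular anomalies (Bonnerjee et al., 2026). Continuous sets with at most $K$ segments on every line are called $K$-convex (Aichholzer et al., 2012). The lattice condition is weaker, because a lattice line with a long step can jump over a small component, and we make no claim about the continuous class.

The closest combinatorial work concerns the no-$(K+1)$-in-line problem. For $K\ge d+1$, Ghosal et al. (2026) place $(1-o(1))Kn^{1-1/d}$ points in the lattice with at most $K$ on each line. They handle a fixed number of short directions by a random matching, and the remaining directions by deletion. They also observe that $K\ge d+1$ is the condition under which the deletion succeeds. Such point sets give a lower bound of order $n^{1-1/d}$ at fixed SNR. To obtain the correct order, one must replace the points by cubes of volume proportional to $\log n$, and the number of directions that matter then grows with $n$.

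In this paper we give a necessary and sufficient condition for the shortest lattice directions to improve the rate, for a single anomaly with known mean in Gaussian noise. In the plane at fixed SNR, our results give the following orders.

| Lines on which smoothness is required | $K$ | Minimax detection error |
|---|---|---|
| Rows, columns and any $O(\log n)$ other directions | $K\ge1$ | $\sqrt{n\log n}$ |
| All lattice lines | $K\ge3$ | $\sqrt{n\log n}$ |
| All lattice lines | $K=2$ | between $\sqrt n$ and $\sqrt n\log^{3/7}n$ |

Our lower bound keeps the two-stage plan of Ghosal et al. (2026), with a different first stage. This stage is a greedy process that continues after all but a polynomially small fraction of positions are blocked. Its martingale weights follow ideas of Johansson (1996) and Martinsson and Steiner (2025); see also Alon et al. (2003) for matchings of growing uniformity. Our upper bound counts configurations by revealing a small sample of their elements. This idea comes from the container method (Kleitman and Winston, 1982) and from conditioning arguments for entropy (Montanari, 2008; Kozma and Samotij, 2023). We prove both tools in the form needed, and they meet at the same threshold.

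Section 2 sets up the model and the regional classes. Section 3 gives the upper bounds, and Section 4 gives the lower bound and the threshold. Section 5 extends the lower bound to arbitrary directions and to large anomalies. Proofs are in the Supplementary Material.

## 2 Detection under directional smoothness

### 2.1 Model setup

Fix integers $d\ge2$ and $K\ge1$. Let $\mathcal S=\{1,\dots,N\}^d$ and $n=N^d$. We observe
$$Y(s)=\Delta\,\mathbf 1\{s\in R\}+\varepsilon(s),\qquad s\in\mathcal S,$$
where the anomaly region $R\subset\mathcal S$ is unknown.

**Assumption 1.** (Gaussian errors) The errors are independent $N(0,\sigma^2)$ variables, and $\Delta,\sigma>0$ are known.

**Assumption 2.** (Signal strength) There are constants $\tau_0>0$ and $0<\eta<1$ such that $\tau=\sigma^2/\Delta^2$ satisfies $\tau_0\le\tau\le n^{1-\eta}$.

Lower bounds in this model also hold in larger models with unknown means or several anomalies.

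### 2.2 Directionally smooth regional classes

A *direction* is a vector $v\in\mathbb Z^d$ whose coordinates have greatest common divisor one, with $v$ and $-v$ identified. We write $|v|$ for the maximum norm. A *lattice line* is a set $s+\mathbb Zv$ with $s\in\mathbb Z^d$, and a *segment* is a set of consecutive points on such a line.

**Definition 1.** (Directionally smooth class) For a set $\mathcal V$ of directions, $\mathcal R_K(\mathcal V)$ consists of the regions that meet each lattice line with direction in $\mathcal V$ in at most $K$ segments. For an integer $1\le V\le N$, let $\mathcal V_V$ be the set of directions with $|v|\le V$, and put $\mathcal R_{K,V}=\mathcal R_K(\mathcal V_V)$.

The set $\mathcal V_V$ contains the axes and has order $V^d$ elements. Every $\mathcal R_{K,V}$ is contained in the smooth classes of Wang and Zheng (2025), and $V=N$ constrains all lattice lines.

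### 2.3 Detection error

Let $D(R,R')=|R\triangle R'|$. The minimax detection error of a class $\mathcal R$ is
$$\mathfrak M(\mathcal R)=\inf_{\widehat R}\sup_{R\in\mathcal R}\mathbb E\,D(\widehat R,R).$$
Our results involve the two quantities
$$r_n=n^{1-1/d}(\tau\log n)^{1/d},\qquad 
\Lambda_n=\begin{cases}V^d/\log n,&K\le d,\\ \min\{V^d/\log n,\ \tau\},&K\ge d+1.\end{cases}$$
Both $V$ and $\tau$ may depend on $n$. Unless stated otherwise, positive constants $c,C$ depend only on $d,K,\tau_0,\eta$, and inequalities hold for sufficiently large $n$.

## 3 Achievable detection rates

**Theorem 1.** (Upper bounds) Suppose Assumptions 1 and 2 hold.

(i) If $\mathcal V$ contains the $d$ axes, then $\mathfrak M(\mathcal R_K(\mathcal V))\le Cr_n$.

(ii) If $\Lambda_n\to\infty$, then $\mathfrak M(\mathcal R_{K,V})=o(r_n)$.

(iii) If $K\le d$ and $\tau$ is fixed, then $\mathfrak M(\mathcal R_{K,N})=O\big(r_n(\log n)^{-1/\{d(2d+3)\}}\big)$.

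Part (i) is a benchmark of a familiar type (Willett and Nowak, 2007) and uses only the size of the boundary. Parts (ii) and (iii) use the additional directions. All three bounds are attained by least squares over a finite family of regions. We do not claim that this estimator can be computed efficiently.

**Remark 1.** In its high-SNR regime and for $\tau\ge1$, Theorem 6 of Wang and Zheng (2025) states a lower bound of order $n^{1-1/d}\tau$ on the cubic lattice. This exceeds $Cr_n$ when, for example, $\tau=\sqrt N$. That bound therefore cannot hold for the class constrained along all axes, as their Definition 3 is worded. Part (i) does not contradict it for a class constrained along one axis, such as their planar class.

## 4 Minimax limit of directional smoothness

### 4.1 Lower bound and sharp threshold

**Theorem 2.** (Lower bound) Suppose Assumptions 1 and 2 hold and $\Lambda_n\le\log n$. Then
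$$\mathfrak M(\mathcal R_{K,V})\ge c\,r_n\min\{1,\Lambda_n^{-1/K}\}.$$

Together with Theorem 1, this gives our main result.

**Theorem 3.** (Sharp threshold) Under Assumptions 1 and 2,
$$\mathfrak M(\mathcal R_{K,V})\asymp r_n\quad\text{if and only if}\quad\Lambda_n=O(1).$$

**Remark 2.** The threshold has the following heuristic explanation. A cube of side $b\asymp(\tau\log n)^{1/d}$ can hide among polynomially many positions. The axes allow about $(N/b)^{d-1}$ such cubes, whose total volume has order $r_n$. At this density, direction $v$ blocks a fraction of positions of order $\min\{1,b/|v|\}^K$. Polynomially many positions survive as long as the sum of these fractions is $O(\log n)$. For $K\ge d+1$, the sum over all directions has order $b^d\asymp\tau\log n$. The same logarithm thus governs the volume that can be hidden and the number of constraints that can be tolerated.

### 4.2 Smoothness along every lattice line

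**Corollary 1.** Under Assumption 1 with $\tau$ fixed,
$$\mathfrak M(\mathcal R_{K,N})\asymp n^{1-1/d}(\log n)^{1/d}\quad\text{if and only if}\quad K\ge d+1.$$

In the plane with $K\ge3$, no choice of directions therefore brings the error down to the order $\sqrt n$ of the lower bound of Wang and Zheng (2025).

**Remark 3.** For $d=K=2$ and fixed $\tau$, Theorem 1(iii) gives $O(\sqrt n\log^{3/7}n)$. The error is also at least of order $\sqrt n$. Indeed, Erdős's construction (see Roth, 1951) gives at least $N/2$ lattice points with no three collinear. Every subset of them lies in $\mathcal R_{2,N}$. Under the uniform prior on these subsets, any estimator misclassifies each point with probability bounded away from zero. We do not determine the exact order in this case, or in general when $\Lambda_n\to\infty$.

## 5 Extending to arbitrary directions and large anomalies

At fixed SNR, a different choice of $O(\log n)$ directions does no better than the shortest ones.

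**Theorem 4.** Suppose Assumptions 1 and 2 hold and $\tau\le\log n$. For every set $\mathcal V$ of $q\le\log^2n$ directions that contains the axes,
$$\mathfrak M(\mathcal R_K(\mathcal V))\ge c\,r_n\min\big\{1,(q^{-1}\log n)^{1/K}\big\}.$$

Wang and Zheng (2025) also assume that an anomaly occupies a fixed fraction of the lattice and has limited diameter. Our lower bounds accommodate such conditions at the cost of one segment.

**Theorem 5.** Fix $0<\chi\le1$ and a cube $Q\subset\mathcal S$ of side $\lfloor\chi N\rfloor$. Under the hypotheses of Theorem 2 or Theorem 4, consider the regions $R\subset Q$ with $|R|\ge|Q|/2$ that have at most $K+1$ segments on each constrained line. Their minimax error satisfies the lower bound displayed in that theorem, with $c$ depending also on $\chi$.

---

# Supplementary Material

Section A collects lattice estimates. Section B proves the upper bounds, and Section C proves the remaining results.

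## A Lattice estimates

Write $L=\log n$ and $h=(\tau L)^{1/d}$, so that $r_n=N^{d-1}h$ and $h\to\infty$. For an integer $1\le b\le h$, a *cell* is a cube $x=\bar x+\{0,\dots,b-1\}^d$ with corner $\bar x\in(1,\dots,1)+b\mathbb Z^d$. By Assumption 2,
$$M:=\lfloor N/b\rfloor\ge n^{\eta/(2d)}.\tag{A.1}$$

For real $b,U\ge1$, let $\Psi(b,U)=\sum_{|v|\le U}\min\{1,b/|v|\}^K$, where the sum is over directions. There are at most $Ck^{d-1}$ directions of norm $k$. There are at least $ck^d$ of norm at most $k$, since primitive vectors have positive density. Summing, by parts for the last estimate, gives
$$\begin{aligned}
&c\min\{b,U\}^d\le\Psi(b,U)\le CU^d,\\
&\Psi(b,U)\le Cb^d&&\text{if }K\ge d+1,\\
&\Psi(b,U)\ge cb^d\log(U/b)&&\text{if }K\le d,\ U\ge b.
\end{aligned}\tag{A.2}$$

**Lemma A.1.** Let $v\ne v'$ be directions and let $z$ be a cell. Consider the cells $z'$ for which $\bar z'-\bar z$ is at distance less than $2b$ from both $\mathbb Zv$ and $\mathbb Zv'$. There are at most $(4b)^{2d}$ of them. If $|v|,|v'|\le U$, they all satisfy $|\bar z'-\bar z|\le10bU^2$, a condition met by at most $(21U^2)^d$ cells.

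*Proof.* Write $\bar z'-\bar z=jv+u=j'v'+u'$ with $|u|,|u'|<2b$. Since $v$ and $v'$ are linearly independent, the pair $(u,u')$ determines $j$ and hence $z'$. For the second claim, apply Cramer's rule to $jv-j'v'=u'-u$, using a nonzero $2\times2$ integer minor. This gives $|j|\le8bU$. ∎

## B Proof of the upper bounds

### B.1 Counting sets with bounded intersections

**Lemma B.1.** Let $X$ be a finite set, let $m\ge K$ be an integer, and let $\ell\ge\max\{1,\log(|X|+1)\}$. Let $(\mathcal P_v)$ be a nonempty finite family of partitions of $X$, where $\mathcal P_v$ has at most $m/a_v$ classes and $0<a_v\le1$.

Call two elements *close* if they are equal or share a class in two different partitions. Suppose each element is close to at most $\kappa$ elements. Put $\Psi=\sum_va_v^K$ and $A=\kappa\sum_va_v^{-1}$.

Let $\mathcal I$ be the family of subsets of $X$ that have at most $m$ elements and meet every class in at most $K$ elements. Then, with $C$ depending only on $K$,
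$$\log|\mathcal I|\le C\big\{m\ell\,(\ell/\Psi)^{1/(2K+1)}+m\log(2A)+\ell\big\}.$$

*Proof.* Put $\rho=(\ell/\Psi)^{1/(2K+1)}$. If $\rho\ge1$, the bound follows from $|\mathcal I|\le(|X|+1)^m$. Otherwise let $t=\max\{K,\lceil\rho m\rceil\}\le m$ and $\gamma=1/(2A)$.

Let $I$ be uniform on $\mathcal I$. Given $I$, sample $\xi_1,\dots,\xi_t$ independently. Each equals any given element of $I$ with probability $1/m$, and a dummy symbol otherwise. With $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, define
$$p_j(x)=\mathbb P(x\in I\mid\mathcal F_j),\qquad f_j(x)=\mathbb E\big[p_t(x)\mathbf 1\{p_t(x)\le\gamma\}\mid\mathcal F_j\big].$$
Each $f_j(x)$ is a martingale in $j$. It is at most $\min\{\gamma,p_j(x)\}$, and it vanishes once $x$ has been sampled. Define $\theta\in[0,1]$ by $\sum_xf_0(x)=\theta m$.

*Step 1: entropy.* The binary entropy of $p$ is at most $p\log(e/p)$, which is at most $p\ell+e^{-\ell}$. Apply the chain rule and subadditivity of entropy, treating $p_t(x)>\gamma$ and $p_t(x)\le\gamma$ separately. This gives
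$$\log|\mathcal I|\le t\ell+m\log(e/\gamma)+\theta m\ell+1.\tag{B.1}$$
It remains to prove that $\theta\le C\rho$.

The inequality $(\sqrt u-\sqrt{u'})^2\le u\log(u/u')-u+u'$ and the martingale property give
$$\sum_x\sum_{j<t}\mathbb E\Big(\sqrt{f_{j+1}(x)}-\sqrt{f_j(x)}\Big)^2
\le\sum_x\big\{\mathbb Ef_t(x)\log f_t(x)-f_0(x)\log f_0(x)\big\}\le m\ell+1.\tag{B.2}$$

*Step 2: the contribution of one class.* Fix a class $T$ and put $W_j=\sum_{x\in T}f_j(x)\le K$. Let $k_j\le K$ be the number of distinct elements of $T$ sampled by time $j$, and let $E_j=\{k_{j+1}=k_j+1\}$. Since $\mathbb P(\xi_{j+1}=x\mid\mathcal F_j)=p_j(x)/m$,
$$\mathbb P(E_j\mid\mathcal F_j)\ge W_j/m.\tag{B.3}$$
Define
$$Z_j=\mathbf 1_{E_j}\sum_{\substack{x\in T\\x\text{ not close to }\xi_{j+1}}}\Big(\sqrt{f_{j+1}(x)}-\sqrt{f_j(x)}\Big)^2,\qquad
\Gamma_T=K\kappa\gamma+\sum_{j<t}\mathbb EZ_j.$$
On $E_j$ we have $W_j\le\kappa\gamma+2W_{j+1}+2Z_j$. Hence either $W_j\le4W_{j+1}$ or $W_j\le2\kappa\gamma+4Z_j$. In both cases, for $1\le r\le K$,
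$$W_{j+1}^r\ge4^{-K}W_j^r-K^K(2\kappa\gamma+4Z_j)\quad\text{on }E_j.\tag{B.4}$$

For $0\le i\le K$, let $\Phi_i(j)=\mathbb E\big[W_j^{K+1-i}\binom{k_j}{i}\big]$. For $i<K$, multiply the identity
$$\binom{k_{j+1}}{i+1}=\binom{k_j}{i+1}+\binom{k_j}{i}\mathbf 1_{E_j}$$
by $W_{j+1}^{K-i}$ and take expectations. Apply the conditional Jensen inequality to the first term. Apply (B.4) and then (B.3) to the second. For a constant $C'$ depending only on $K$, we obtain
$$\Phi_{i+1}(j+1)\ge\Phi_{i+1}(j)+\frac{\Phi_i(j)}{4^Km}-C'\,\mathbb E[\kappa\gamma\mathbf 1_{E_j}+Z_j].$$
We have $\Phi_0(j)\ge W_0^{K+1}$, $\sum_j\mathbf 1_{E_j}\le K$ and $t\le m$. Summing over time and using induction on $i$ therefore gives
$$\Phi_i(j)\ge\binom ji(4^Km)^{-i}W_0^{K+1}-iC'\Gamma_T,\qquad j\le t.$$
If $k_t=K$, all of $I\cap T$ has been sampled, so $W_t=0$. Thus $\Phi_K(t)=0$. Since $\binom tK\ge(\rho m/K)^K$, it follows that
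$$\rho^K\Big(\sum_{x\in T}f_0(x)\Big)^{K+1}\le C\,\Gamma_T.\tag{B.5}$$

*Step 3: summing over classes.* Two elements that are not close share at most one class among all the partitions. Hence (B.2) gives
$$\sum_v\sum_{T\in\mathcal P_v}\Gamma_T\le K\gamma Am+m\ell+1\le Cm\ell.$$
By Jensen's inequality, the sum of the left side of (B.5) over $T\in\mathcal P_v$ is at least $\rho^K\theta^{K+1}ma_v^K$. Therefore $\rho^K\theta^{K+1}\le C\ell/\Psi=C\rho^{2K+1}$. So $\theta\le C\rho$, and (B.1) completes the proof. ∎

### B.2 Covering the regional class

**Lemma B.2.** Let $b\le h$ be a positive multiple of 8.

(i) If $\mathcal V$ contains the axes, then $\mathcal R_K(\mathcal V)$ has a $D$-cover of radius $CN^{d-1}b$ and log-cardinality at most $C(N/b)^{d-1}L$.

(ii) For every integer $1\le U\le V$, the class $\mathcal R_{K,V}$ has a $D$-cover of radius $CN^{d-1}b$ and log-cardinality at most $C(N/b)^{d-1}L\,\Theta$, where
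$$\Theta=\Big(\frac L{\Psi(b,U)}\Big)^{1/(2K+1)}+\frac{\log(UL)}L.$$

*Proof.* Let $X$ be the set of cells that meet $\mathcal S$. Put $m=\lceil C_1(N/b)^{d-1}\rceil$, with $C_1$ sufficiently large in terms of $d$ and $K$. Colour the points of $R$ black and all other points of $\mathbb Z^d$ white. For a cube $Q$, let $\mu(Q)$ be the number of its points of the minority colour, and let $Q^*$ be the concentric cube with three times its side.

We use the edge-isoperimetric inequality of Bollobás and Leader (1991). It states that a set of $a\le k^d/2$ points in $\{1,\dots,k\}^d$ has at least $\min_{1\le r\le d}r\,a^{1-1/r}k^{d/r-1}$ boundary edges inside that cube, when $a\ge1$. This minimum is at least $a^{1-1/d}$. The region $R$ has at most $2dKN^{d-1}$ boundary edges in $\mathbb Z^d$. Hence
$$\sum_Q\mu(Q)^{1-1/d}\le CN^{d-1}\tag{B.6}$$
for every family of cubes that covers each point at most $3^d$ times.

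*Step 1: rounding to cells.* Give each cell its majority colour, choosing white in a tie, and let $\widetilde R$ be the union of the black cells. By (B.6),
$$D(\widetilde R,R)=\sum_x\mu(x)\le b\sum_x\mu(x)^{1-1/d}\le CN^{d-1}b.$$
If a cell $x$ shares a face with a cell of the other colour, then $\mu(x^*)\ge b^d/2$. So there are at most $Cm$ such pairs of cells, out of at most $2dn$ candidates. These pairs determine $\widetilde R$, which proves (i). Here and below, intersecting an approximation with $\mathcal S$ does not increase its error.

*Step 2: a simpler approximation.* Put $\alpha=2^{-d-2}/(K+1)$, and call a cell *pure* if $\mu(x)<\alpha b^d$. By Step 1, the other cells have total volume at most $CN^{d-1}b$.

Let $J=\lceil L^2/\alpha\rceil$, and group the cells into a grid of cubic *blocks* of side $B=JUb$. A block $P$ is *heavy* if $\mu(P^*)\ge b^dL^2$, and *light* otherwise. Give each light block the majority colour of $P^*$. A light block is *marked* if it contains a pure cell of the opposite colour. Choose one such cell in each marked block as its *witness*.

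Let $R'$ agree with $\widetilde R$ on heavy and marked blocks, and with the block colour elsewhere. It agrees with $\widetilde R$ on all pure cells, so $D(R',R)\le CN^{d-1}b$. We count the possible regions $R'$.

By (B.6), there are at most $Cm/L$ heavy blocks, out of at most $3^dn$ candidates. Adjacent light blocks have the same colour, because $B^d>2b^dL^2$. Blocks far from $\mathcal S$ are white. So the heavy blocks and the colours of their light neighbours determine the colours of all light blocks. These data have at most $e^{Cm}$ possible values.

A marked block has $\mu(P^*)\ge b^d/2$, so there are at most $m$ witnesses. Suppose the witnesses are given. The cell colours in the heavy and marked blocks are then determined by one bit per block and by the adjacent pairs of cells with different colours. There are at most $Cm$ such pairs, out of at most $Cm(B/b)^d$ candidates. This leaves at most $\exp\{Cm\log(UL)\}$ possibilities.

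It remains to count the sets of witnesses. Every witness lies in $X$. This is clear for a black witness. For a white witness, $P^*$ has fewer than $B^d$ white points, which forces $P\subset\mathcal S$.

*Step 3: partitions of the cells.* Fix $v\in\mathcal V_U$ and put $a_v=\min\{1,b/|v|\}$. Choose a maximal family of corners $o$ of cells in $X$ such that the sets
$$o+\mathbb Zv+\{-b/8,\dots,b/8\}^d$$
are pairwise disjoint. Take steps of $\lceil b/|v|\rceil v$ from $o$. This shows that each such set has at least $(b/4)^dN/(2\max\{b,|v|\})$ points within distance $2N$ of $\mathcal S$. So the family has at most $m/a_v$ members.

By maximality, every $x\in X$ satisfies $\bar x=o+jv+u$ for some chosen $o$, some integer $j$ and some $|u|\le b/4$. Assigning $x$ to one such $o$ defines a partition $\mathcal P_v$. Every cell in the class of $o$ contains a translate $G+jv$ of the cube
$$G=o+\{b/4,\dots,3b/4-1\}^d.$$
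By Lemma A.1, these partitions satisfy the hypothesis of Lemma B.1 with $\kappa=(21U^2)^d$. Hence $A\le CU^{3d+1}$.

*Step 4: witnesses satisfy the intersection bounds.* Split the blocks into $3^d$ groups according to their grid coordinates modulo 3. Within a group, the cubes $P^*$ are disjoint. We claim that the witnesses of one group meet each class in at most $K$ cells.

Suppose instead that witnesses $x_0,\dots,x_K$, in blocks $P_0,\dots,P_K$ of one group, share a class of $\mathcal P_v$. Choose integers $j_i$ with $G+j_iv\subset x_i$. For each $i$, the cubes
$$G+(j_i+kb)v,\qquad -J\le k\le J,$$
are disjoint and lie in $P_i^*$.

The cube with $k=0$ has fewer than $\alpha b^d$ points of the colour of $P_i$. Since $\mu(P_i^*)<J\alpha b^d$, some cube with $k<0$ and some cube with $k>0$ each have fewer than $\alpha b^d$ points of the opposite colour.

We have selected $3(K+1)$ translates of $G$, and $3(K+1)\alpha b^d<|G|$. So some $g\in G$ avoids the exceptional points in all of these translates. The line $g+\mathbb Zv$ then has three points of alternating colours inside every $P_i^*$. In particular, it steps from white to black inside each of these $K+1$ disjoint cubes. It therefore meets $R$ in at least $K+1$ segments, a contradiction.

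Apply Lemma B.1 to each group, with $\ell=2L$. Since $m\ge L$ by (A.1), this proves (ii). ∎

### B.3 Proof of Theorem 1

Let $\mathcal N$ be a cover of radius $e_0$, and let $\widehat R$ minimize $\|Y-\Delta\mathbf 1_{R'}\|^2$ over $R'\in\mathcal N$. Choose $R_0\in\mathcal N$ with $D(R_0,R)\le e_0$. A candidate $R'$ with $u=D(R',R)\ge2e_0$ can be selected only if
$$\langle\varepsilon,\mathbf 1_{R'}-\mathbf 1_{R_0}\rangle\ge\Delta u/4.$$
The left side is centred Gaussian with variance at most $3u\sigma^2/2$, so this event has probability at most $e^{-u/(48\tau)}$. A union bound and integration give
$$\mathbb ED(\widehat R,R)\le2e_0+48\tau(\log|\mathcal N|+1).$$

Part (i) follows from Lemma B.2(i) with $b=8\lfloor h/8\rfloor$. Lemma B.2(ii) gives
$$\mathfrak M(\mathcal R_{K,V})\le Cr_n\big\{b/h+(h/b)^{d-1}\Theta\big\}.\tag{B.7}$$

For (ii), fix $0<\delta<1$, and take $b=8\lfloor\delta h/8\rfloor$ and $U=\min\{V,\lceil L\rceil\}$. Then $U^d/L\to\infty$ and $\log(UL)/L\to0$. We check that $\Psi(b,U)/L\to\infty$.

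- If $K\ge d+1$, then $\tau\to\infty$, so $b^d/L\to\infty$. The first line of (A.2) applies.
- If $K\le d$, put $b_0=\delta(\tau_0L)^{1/d}/2\le b$. Then $U/b_0\to\infty$, and $\Psi(b,U)\ge\Psi(b_0,U)\ge cb_0^d\log(U/b_0)$.

Thus $\Theta\to0$, and (B.7) gives $\limsup\mathfrak M(\mathcal R_{K,V})/r_n\le C\delta$. Let $\delta\to0$.

For (iii), it suffices to take $K=d$, since the classes increase with $K$. Choose $b$ and $U$ so that both $b^d$ and $\log U$ have order $L^{(2d+2)/(2d+3)}$. By (A.2), $\Theta=O(L^{-1/(2d+3)})$. Also $(b/h)^d\asymp L^{-1/(2d+3)}$. Both terms in braces in (B.7) are therefore $O(L^{-1/\{d(2d+3)\}})$. ∎

## C Proof of the lower bounds

In this section, $X$ is the set of the $M^d$ cells contained in $\mathcal S$. For $\omega\subset X$, let $R_\omega$ be the union of its cells. A cell meets a lattice line in at most one segment. So $R_\omega\in\mathcal R_K(\mathcal V)$ whenever no line with direction in $\mathcal V$ meets $K+1$ cells of $\omega$. Directions with $|v|>N$ impose no constraint, and we discard them.

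### C.1 Hidden cells

**Lemma C.1.** Suppose $\theta\ge8$ and $b^d\le\tau\theta$. Let $\omega\subset X$ be random, with $\mathbb P(A\subset\omega)\le e^{-\theta|A|}$ for all $A\subset X$. If the true region is $R_\omega$, then every estimator satisfies
$$\mathbb ED(\widehat R,R_\omega)\ge b^d\,\mathbb E|\omega|/6.$$

*Proof.* Let $\widehat\omega$ be the set of cells in $X$ that are more than half covered by $\widehat R$. Then $D(\widehat R,R_\omega)\ge b^d|\widehat\omega\triangle\omega|/2$.

Let $\mathbb P$ be the joint law of $(\omega,Y)$. Under a second law $\mathbb Q$, let $\omega$ have the same distribution and let $Y$ be independent pure noise. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{b^d\,\mathbb E|\omega|}{2\tau}\le\frac\theta2\mathbb E|\omega|.$$
For every fixed $A\subset X$,
$$\mathbb Ee^{\theta|A\cap\omega|}=\sum_{A'\subset A}(e^\theta-1)^{|A'|}\mathbb P(A'\subset\omega)\le2^{|A|}.$$
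Hence $F=\theta|\widehat\omega\cap\omega|-|\widehat\omega|$ satisfies $\mathbb E_{\mathbb Q}e^F\le1$. The variational inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ gives $\mathbb E_{\mathbb P}F\le\theta\,\mathbb E|\omega|/2$. On the other hand, $F\ge(\theta-1)|\omega|-(\theta+1)|\widehat\omega\triangle\omega|$. Therefore
$$\mathbb E|\widehat\omega\triangle\omega|\ge\frac{\theta/2-1}{\theta+1}\mathbb E|\omega|\ge\frac13\mathbb E|\omega|.\qquad∎$$

### C.2 A random packing of cells

The *tube* $T_v(x)$ is the set of cells $z\in X$ such that some lattice line with direction $v$ meets both $x$ and $z$. This relation between $x$ and $z$ is symmetric.

A cell of $T_v(x)$ meets $x+jv$ for some $|j|\le N/|v|$. Split these integers $j$ into runs of $\lceil b/|v|\rceil$ consecutive values. There are at most $4N/\max\{b,|v|\}$ runs, and the translates in one run meet at most $3^d$ cells. Thus, with $C_0=8\cdot3^d$,
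$$|T_v(x)|\le C_0M\min\{1,b/|v|\}.\tag{C.1}$$
The corners of two cells in $T_v(x)$ differ by a vector at distance less than $2b$ from $\mathbb Zv$. For $v\ne v'$ of norm at most $U$, Lemma A.1 therefore gives
$$|T_v(x)\cap T_{v'}(y)|\le\min\{(4b)^{2d},(21U^2)^d\}.\tag{C.2}$$

**Lemma C.2.** Fix $0<\nu\le1/4$. Let $\mathcal V$ be a set of $q$ directions containing the axes, and choose numbers $a_v$ with $\min\{1,b/|v|\}\le a_v\le1$. Suppose that tubes with different directions in $\mathcal V$ share at most $\kappa$ cells. Suppose also that $q$, $\kappa$ and all $1/a_v$ are at most $M^{1/20}$. Put
$$\Psi=\sum_{v\in\mathcal V}a_v^K,\qquad\lambda=\frac14\min\Big\{1,\Big(\frac{\nu\log M}{4\Psi}\Big)^{1/K}\Big\}.$$
For $M$ sufficiently large in terms of $d,K,\nu$, there is a random set $\omega\subset X$ such that:

(a) no lattice line with direction in $\mathcal V$ meets $K+1$ cells of $\omega$;

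(b) $\mathbb P(A\subset\omega)\le M^{-(1-\nu)|A|}$ for every $A\subset X$;

(c) $\mathbb E|\omega|\ge c\lambda M^{d-1}$.

*Proof.* Put
$$\beta=M^{1-d},\qquad m=\lfloor\lambda/\beta\rfloor,\qquad w_\circ=\frac{M^{-d}}{4C_0},\qquad w^*=M^\nu w_\circ.$$
Since $\Psi\le M^{1/20}$, we have $m\ge\lambda M^{d-1}/2$ for large $M$.

We draw $y_1,\dots,y_m$ in turn. Each is a cell or a dummy symbol $*$. We maintain two weight functions, starting from $w_0(x)=\widetilde w_0(x)=w_\circ$, and write $w_t(A)=\sum_{x\in A}w_t(x)$. At time $t$, define
$$k_t^v(x)=\#\{i\le t:y_i\in T_v(x)\},\qquad B_t(x)=\bigcup_{v:\ k_t^v(x)\ge K-1}T_v(x).$$
Let $t^*$ be the first time at which $w_t(T_v(x))>\beta a_v$ for some $v$ and $x$. By (C.1), $w_0(T_v(x))\le\beta a_v/4$.

For $t<t^*$ we have $w_t(X)\le1$, because the tubes along one axis partition $X$ into $M^{d-1}$ sets. Choose $y_{t+1}=x$ with probability $w_t(x)$, and choose $*$ with the remaining probability. Put $g_t(x)=w_t(B_t(x))$, so that $g_t(x)\le q\beta\le1/2$. For $t\ge t^*$, set $y_{t+1}=*$ and $g_t=0$. In both cases, update the weights by
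$$\widetilde w_{t+1}(x)=\widetilde w_t(x)\frac{\mathbf 1\{y_{t+1}\notin B_t(x)\}}{1-g_t(x)},\qquad
w_{t+1}(x)=\widetilde w_{t+1}(x)\,\mathbf 1\Big\{\sum_{i\le t}g_i(x)\le\frac\nu2\log M\Big\}.$$
Let $\omega$ be the set of cells drawn.

Once $k_t^v(x)\ge K$, the cell $x$ has weight zero. So the last of any $K+1$ cells on a constrained line cannot be drawn, which proves (a).

Since $(1-g)^{-1}\le e^{2g}$ for $0\le g\le1/2$, we always have $w_t(x)\le w^*$. Summing over the times at which the elements of $A$ are drawn gives $\mathbb P(A\subset\omega)\le(mw^*)^{|A|}$. This proves (b). We prove (c) in three steps, writing $\mathbb E_t$ for expectation given $y_1,\dots,y_t$.

*Step 1: the process rarely stops.* Fix a tube $T=T_v(x)$ and a time $t<t^*$. For $z\in T$, put $B'(z)=B_t(z)\setminus T_v(z)$ and $g'(z)=w_t(B'(z))$. Define
$$\zeta_{t+1}=\sum_{z\in T}\frac{w_t(z)}{1-g'(z)}\mathbf 1\{y_{t+1}\in B'(z)\}.$$
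Since $0\le g_t(z)-g'(z)\le\beta$, we have $(1-g'(z))/(1-g_t(z))\le1+2\beta$. Hence
$$w_{t+1}(T)\le(1+2\beta)\big\{w_t(T)+\mathbb E_t\zeta_{t+1}-\zeta_{t+1}\big\}.\tag{C.3}$$

If $y\in B'(z)$, then $z\in T_{v'}(y)$ for some $v'\ne v$. So at most $q\kappa$ terms of $\zeta_{t+1}$ are nonzero, and
$$0\le\zeta_{t+1}\le J:=2q\kappa w^*,\qquad\mathbb E_t\zeta_{t+1}\le2q\beta^2.$$
Consider the martingale
$$Z_t=\sum_{i<\min\{t,t^*\}}(1+2\beta)^{-i}(\mathbb E_i\zeta_{i+1}-\zeta_{i+1}).$$
Its increments are bounded in absolute value by $J$. Up to time $m$, its conditional variances sum to at most $2mJq\beta^2\le Jq\beta$. Also $(1+2\beta)^m\le2$. By (C.3), if $T$ causes the process to stop by time $m$, then $Z_{t^*}\ge\beta a_v/4$.

Freedman's (1975) inequality applies to a martingale that starts at zero, has increments bounded by $J$, and has total conditional variance at most $s^2$. It bounds the probability of reaching $u>0$ by $\exp\{-u^2/(2s^2+2Ju)\}$. Here this probability is at most
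$$\exp\Big(-\frac{\beta a_v^2}{64Jq}\Big)\le\exp(-M^{1/2}/128).$$
There are at most $M^{d+1}$ tubes, so $\mathbb P(t^*\le m)=o(M^{-1})$.

*Step 2: truncation loses little weight.* Fix $x$ and suppress it from the notation. The sequence $\widetilde w_t$ is a martingale with $\widetilde w_{t+1}\le2\widetilde w_t$. A draw falls in $T_v(x)$ with conditional probability at most $\beta a_v$. Hence, for $i\ge1$,
$$\mathbb E\Big[\widetilde w_{t+1}\binom{k_{t+1}^v}{i}\Big]\le\mathbb E\Big[\widetilde w_t\binom{k_t^v}{i}\Big]+2\beta a_v\,\mathbb E\Big[\widetilde w_t\binom{k_t^v}{i-1}\Big].$$
By induction, for $t\le m$ and $i\ge0$,
$$\mathbb E\Big[\widetilde w_t\binom{k_t^v}{i}\Big]\le w_\circ\binom ti(2\beta a_v)^i\le w_\circ(2\lambda a_v)^i.$$
Since $g_t\le\sum_v\beta a_v\binom{k_t^v}{K-1}$, the choice of $\lambda$ gives
$$\mathbb E\Big[\widetilde w_m\sum_{t<m}g_t\Big]=\sum_{t<m}\mathbb E[\widetilde w_tg_t]\le w_\circ(2\lambda)^K\Psi\le\frac{w_\circ\nu\log M}8.$$
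By the martingale property and Markov's inequality, for $t\le m$,
$$\mathbb E[\widetilde w_t-w_t]=\mathbb E\Big[\widetilde w_m\mathbf 1\Big\{\sum_{i<t}g_i>\frac\nu2\log M\Big\}\Big]\le\frac{w_\circ}4.$$
Thus $\mathbb Ew_t(x)\ge3w_\circ/4$ for every $x$.

*Step 3: counting the draws.* The expected number of draws other than $*$ is
$$\sum_{t<m}\mathbb E\big[w_t(X)\mathbf 1\{t<t^*\}\big]\ge\frac m{4C_0}\Big\{\frac34-M^\nu\,\mathbb P(t^*\le m)\Big\}\ge\frac m{8C_0}.$$
The expected number of pairs of draws that select the same cell is at most $m^2w^*=o(m)$. This proves (c). ∎

### C.3 Proof of Theorems 2–5 and Corollary 1

Take $b=\lfloor\{\eta/(4d)\}^{1/d}h\rfloor$ and $\theta=\frac12\log M$. By (A.1), $b^d\le\tau\theta$. Suppose a random set $\omega$ satisfies (b) and (c) of Lemma C.2, and $R_\omega$ always belongs to a class $\mathcal R$. Then Lemma C.1 gives
$$\mathfrak M(\mathcal R)\ge c\lambda M^{d-1}b^d\ge c\lambda r_n.\tag{C.4}$$

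*Proof of Theorem 2.* Suppose first that $\Lambda_n=V^d/L$. Then $V^d\le L^2$. By (C.2), Lemma C.2 applies to $\mathcal V_V$ with $a_v=1$ and $\nu=1/4$. Here $\Psi\le C\Lambda_nL$, so $\lambda\ge c\min\{1,\Lambda_n^{-1/K}\}$. The claim follows from (C.4).

In the remaining case, $K\ge d+1$ and $\Lambda_n=\tau\le L$, so $b\le L$. Since $\mathcal R_{K,N}\subset\mathcal R_{K,V}$, it suffices to treat $V=N$. Put
$$U=\lfloor M^{1/(50d)}\rfloor,\qquad\nu=\frac1{100d(K+1)},\qquad a_v=\min\{1,b/|v|\}.$$
By (C.2), Lemma C.2 applies to $\mathcal V_U$. By (A.2), $\Psi\le Cb^d\le C\tau L$. Hence $\lambda\ge c\min\{1,\tau^{-1/K}\}\ge c/L$.

We now enforce the directions with $|v|>U$. By (C.1), the number of sets of $K+1$ cells that are met by one line with such a direction is at most
$$M^d\sum_{|v|>U}\Big(\frac{C_0Mb}{|v|}\Big)^K\le\frac{CM^{d+K}b^K}U.$$
By (b), the expected number of these sets contained in $\omega$ is at most
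$$CM^{d-1}L^KM^{-1/(100d)}=o(\lambda M^{d-1}).$$
Delete one cell from each of them. Property (b) is preserved, and (c) holds with a smaller constant. No lattice line now meets $K+1$ of the remaining cells, so (C.4) applies. ∎

*Proof of Theorem 3 and Corollary 1.* If $\Lambda_n$ is bounded, Theorems 1(i) and 2 give $\mathfrak M(\mathcal R_{K,V})\asymp r_n$. Otherwise $\Lambda_n\to\infty$ along a subsequence, and the proof of Theorem 1(ii) gives $\mathfrak M(\mathcal R_{K,V})/r_n\to0$ along it. For $V=N$ and fixed $\tau$, the sequence $\Lambda_n$ is bounded exactly when $K\ge d+1$. ∎

*Proof of Theorem 4.* Here $b\le L$, so (C.2) allows $\kappa=(4L)^{2d}$ for arbitrary directions. Apply Lemma C.2 with $a_v=1$ and $\nu=1/4$, so that $\Psi\le q$. Then use (C.4). ∎

*Proof of Theorem 5.* Carry out the same constructions inside $Q$, with $M=\lfloor\lfloor\chi N\rfloor/b\rfloor$. The bound (A.1) still holds for large $n$. Take $R=Q\setminus R_\omega$.

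A constrained line meets $Q$ in at most one segment, from which at most $K$ segments are removed. So it meets $R$ in at most $K+1$ segments. Each row of cells contains at most $K$ members of $\omega$, so $|R_\omega|\le K|Q|/M\le|Q|/2$.

Finally, replacing $Y$ by $\Delta-Y$ on $Q$ turns the estimation of $R$ into the estimation of $R_\omega$. The observations outside $Q$ are independent noise. The bound (C.4) therefore applies, with $c$ depending also on $\chi$. ∎
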